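# A square-root sensor law for generic incremental input/output-to-state stability of large-scale chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sensors each subsystem needs for a nonlinear network to be detectable, in the sense of incremental input/output-to-state stability (i-IOSS) with size-independent bounds, when no small-gain condition is imposed. We consider trains, i.e., bidirectionally coupled chains of smooth discrete-time subsystems from a finite library, on compact sets. Each subsystem has $n$ states, $m$ inputs (controls and process disturbances), and $p$ outputs depending on its own state. For $1\le m\le n$, the answer is of order $\sqrt{nm}$. If $p>2\sqrt{nm}+m$, then for almost every library all trains are i-IOSS with common gains. If $p\ge\max\{5\sqrt{nm},8n^{2/3}\}$, they are exponentially i-IOSS with common constants. If $p\le\sqrt{nm}/14$, both properties fail on an open set of libraries, so the exponential result also has the optimal order when $m\ge n^{1/3}$. In contrast, i-IOSS of the individual subsystems, on which small-gain analysis rests, fails on an open set whenever $p\le 2n$.

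## I. INTRODUCTION

Trains, vehicle platoons, and staged process plants are assembled from many copies of a few components, and their state must be estimated from sensors mounted on these components. The guarantees for such an estimate should not deteriorate when further components are appended. For nonlinear systems, the relevant detectability notion is incremental input/output-to-state stability (i-IOSS) [2], [3], which underlies the stability theory of moving horizon estimation [4].

Gatke, Schiller, and Müller [1] proved that a network is exponentially i-IOSS if each subsystem is i-IOSS with the states of its neighbors as inputs and a small-gain condition holds. They observed that, for finitely many subsystem dynamics, one verification can cover networks of every size, and they illustrated this on a train. For stability, suitably relaxed small-gain conditions are even necessary [5]; see [6] for infinite networks. Detectability may behave differently, because a strong coupling can also reveal a difference between two trajectories. This suggests the following question: *how many sensors per carriage make size-independent i-IOSS the typical case, whatever the strength of the coupling?*

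For a single system, such questions are classical. Without inputs, one generic output suffices [7]–[9], also for reconstructing the current state of noninvertible dynamics [10]. With inputs, observability is generic if there are more outputs than inputs, as shown in [11] for continuous time and in [12] for invertible discrete-time dynamics. These results perturb the system as a whole and fix its dimension. Joly [13] studies generic observation problems for a fixed network without inputs. The embedding theorems for lattice actions in [14] use observables of the entire configuration, and local space-time delay vectors are used for prediction in [15]. We are not aware of a result that gives the number of sensors for size-independent detectability of networks with inputs.

In this work, we determine the order of this number for trains on compact sets whose carriages have $n$ states, $1\le m\le n$ inputs, and outputs depending on their own state. It is $\sqrt{nm}$. It therefore lies between the number $m+1$ suggested by [11], [12] and the number $2n+1$ that makes a generic output map injective. For exponential i-IOSS, we obtain the same order if $m\ge n^{1/3}$, and an upper bound of order $n^{2/3}$ for smaller $m$.

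The square root comes from differences that travel along the train. Such a difference can draw on the inputs of about $n/p$ carriages behind it in order to hide from $p$ sensors, which leads to the balance $p\approx mn/p$.

Section II introduces the setup. Section III-A provides a counting argument, from which i-IOSS and exponential i-IOSS are derived in Sections III-B and III-C. Section III-D proves the lower bound. Section IV compares the results with the local assumptions of [1], and Section V concludes.

### A. Notation and preliminaries

The Euclidean norm is $\|\cdot\|$. For a stacked vector $x$ with blocks $x^{(i)}$, we write $|x|_\infty=\max_i\|x^{(i)}\|$. For two trajectories, $\Delta x=\tilde x-x$, and likewise for other signals. The bracket $[A]$ equals $1$ if the statement $A$ is true and $0$ otherwise. The classes $\mathcal K$ and $\mathcal{KL}$ of comparison functions are the usual ones.

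We use Brouwer's fixed point theorem, Hall's marriage theorem, and Hermite interpolation: values and gradients at $k$ distinct points can be prescribed by a polynomial of degree at most $2k-1$.

## II. SETUP

Let $n,m,p\ge1$. A *train* consists of $M\ge3$ carriages

$$x^{(i)}_{t+1}=f_{\tau_i}\big(x^{(i)}_t,z^{(i)}_t,v^{(i)}_t\big),\qquad y^{(i)}_t=h_{\tau_i}\big(x^{(i)}_t\big)\in\mathbb R^p. \tag{1}$$

Here, $z^{(i)}$ contains the states of the neighbors $i-1$ and $i+1$, as far as they exist, and $v^{(i)}$ collects the controls and process disturbances. We only consider trajectories with

$$x_t^{(i)}\in\mathbb X=[-1,1]^n,\qquad v_t^{(i)}\in\mathbb V=[-1,1]^m .$$

Additive measurement noise can be included by the triangle inequality and is not counted in $m$.

The types $\tau_i$ belong to a fixed finite set, which is partitioned into nonempty sets of front, middle, and rear types. Carriages $1$ and $M$ have a front and a rear type, respectively. All other carriages have middle types, and they may be identical. A *library* is a family $(f_\tau,h_\tau)$ of $C^2$ maps, defined on the corresponding Euclidean spaces. Distances between libraries are measured on the constraint sets.

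**Definition 1 (uniform i-IOSS).** A library is uniformly i-IOSS if there exist $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that any two trajectories of any train built from it satisfy

$$|\Delta x_t|_\infty\le\beta(|\Delta x_0|_\infty,t)+\gamma\Big(\max_{k<t}\big(|\Delta v_k|_\infty+|\Delta y_k|_\infty\big)\Big). \tag{2}$$

Next, we state the property of [1, Def. 1] with constants that are independent of the train.

**Definition 2 (uniform exponential i-IOSS).** A library is uniformly exponentially i-IOSS if there exist $c>0$ and $\eta\in(0,1)$ such that any two trajectories of any train built from it satisfy

$$\|\Delta x_t\|\le c\,\eta^t\|\Delta x_0\|+c\sum_{k=0}^{t-1}\eta^{t-k-1}\big(\|\Delta v_k\|+\|\Delta y_k\|\big). \tag{3}$$

We understand genericity in the sense of prevalence [9].

**Definition 3 (almost every library).** A property holds for almost every library if there is a degree $D$ such that the following is true. Starting from any library, the property holds after adding Lebesgue-almost any polynomials of degree at most $D$ to the components of its maps.

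Such a property holds on a $C^2$-dense set. In particular, it cannot fail on a nonempty open set.

## III. GENERIC DETECTABILITY OF THE OVERALL TRAIN

### A. Counting equations

A *site* is a pair $s=(t,i)$. We order sites first by time and then by position. We write $s^+=(t+1,i)$, $x_s=x_t^{(i)}$, and $a_s=(x_s,z_s,v_s)$, and we omit types from the notation.

Given integers $K$ and $L$, the *window* with *apex* $(t,i)$ consists of the sites $(t-k,j)$ of the train with

$$0\le k\le L,\qquad |j-i|\le k+K .$$

A trajectory on the window consists of states in $\mathbb X$ and inputs in $\mathbb V$ that obey (1) whenever the successor state belongs to the window and lies after time $t-L$. Its inputs and outputs are those before time $t$. Up to translation, there are only finitely many windows, including their types. The trajectories on each window form a compact set.

We distinguish two kinds of ambiguity on a window.

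- A *pair* consists of two trajectories $x,\tilde x$ with the same inputs and outputs. We set $\xi=\tilde x-x$.
- A *variation* consists of a trajectory $x$ and a solution $\xi$ of the linearized dynamics with zero input and zero linearized output.

A site $s$ is a *defect* if $\xi_s\ne0$. The site $(t,i)$ is *touched* if one of $(t,i-1)$, $(t,i)$, $(t,i+1)$ is a defect. If $s^+$ is a defect, then $s$ is touched. Hence, a defect at the apex is preceded by a path of defects, one at each time, whose position changes by at most one per step.

Each site carries the *variables* $x_s$ and $v_s$. Each defect carries a *second variable*, namely $\tilde x_s$ for a pair and $\xi_s$ for a variation. At other sites, $\tilde x_s$ stands for $x_s$ and $\xi_s$ for $0$. The *equations* are

$$\begin{aligned}
&x_{s^+}=f(a_s) &&\text{at all sites}, &&\text{(E1)}\\
&\tilde x_{s^+}=f(\tilde a_s)\ \text{ or }\ \xi_{s^+}=Df(a_s)\alpha_s &&\text{at touched sites}, &&\text{(E2)}\\
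&h(\tilde x_s)=h(x_s)\ \text{ or }\ Dh(x_s)\xi_s=0 &&\text{at defects}, &&\text{(E3)}
\end{aligned}$$

for pairs and variations, respectively. Here, $\alpha_s\neq0$ is the variation of $a_s$.

A *pattern* $P$ is a set of variables and equations that contains all variables occurring in its equations. Its *excess* $\theta(P)$ is the number of scalar equations minus the number of scalar variables. The number of its second variables is $N(P)$.

**Lemma 1.** Let $B$ be given. For almost every library, each pattern $P$ with at most $B$ elements satisfies

- $\theta(P)\le0$ if it belongs to a pair,
- $\theta(P)\le\binom{N(P)}2$ if it belongs to a variation.

The difficulty is that different sites may use the same map at the same point, so that their equations cannot be perturbed independently. We show that the repetitions form a smaller pattern, in the spirit of passing to initial terms in Gröbner basis theory. Related inequalities describe generic functions in model theory [16].

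*Proof.* Order the variables and the equations by their sites, breaking ties arbitrarily. Each equation applies one linear functional to all components of one map $f_\tau$ or $h_\tau$. This functional is a point evaluation, a difference of two point evaluations, or a directional derivative. Call an element of $P$ *redundant* in the following cases:

- an equation whose functional is a linear combination of those of earlier equations in $P$ for the same map;
- a state variable ($x_s$ or $\tilde x_s$) whose value equals that of an earlier state variable in $P$;
- an input variable whose value equals that of an earlier input variable in $P$;
- a variable $\xi_s$ whose value lies in the span of the earlier $\xi$-variables in $P$.

Let $R$ be the set of redundant elements. If $P\neq\emptyset$, its first variable is not redundant, so $R\ne P$.

We claim that $R$ is a pattern. Evaluations and partial derivatives at distinct points are linearly independent, which leaves three cases.

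(i) A redundant evaluation of $f_\tau$ repeats an earlier evaluation at the same point. The latter belongs to a strictly earlier site, because $\tilde a_s\ne a_s$ at touched sites. The two equations have equal arguments and equal results. Since the order of sites is translation invariant, all variables of the redundant equation are redundant.

(ii) If $h(\tilde x_s)=h(x_s)$ is redundant, then each of the two distinct points $x_s,\tilde x_s$ occurs in an earlier output equation of $P$. Both variables are therefore redundant.

(iii) If $\xi_{s^+}=Df(a_s)\alpha_s$ is redundant, then $\alpha_s=\sum_l c_l\alpha_{s_l}$. The sum is nonempty and runs over earlier equations of $P$ with the same type and with $a_{s_l}=a_s$. Thus, the variables in $a_s$ and $\alpha_s$ are redundant. If $\xi_{s^+}=\sum_lc_l\xi_{s_l^+}$ is a variable, it is redundant as well. The equation $Dh(x_s)\xi_s=0$ is treated in the same way.

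This proves the claim.

Now fix the combinatorial data: the train, the window, the defects, $P$, $R$, and the equalities between state or input variables. There are countably many choices. Let $r=N(P)-N(R)$. We parametrize all variables of $P$ by a vector $\zeta$ containing the values of the nonredundant variables. For a variation, $\zeta$ also contains the $rN(R)$ coefficients that express the redundant $\xi$-variables through the nonredundant ones.

Let $\kappa$ be the coefficient vector of a polynomial perturbation of degree at most $D=4B$. The nonredundant equations take the form

$$\Phi(\zeta)+\Lambda(\zeta)\kappa=0, \tag{4}$$

with $\Phi$ and $\Lambda$ of class $C^1$. Whenever the data arise from an actual pair or variation, $\Lambda(\zeta)$ has full row rank by Hermite interpolation. The solutions of (4) with this property form a $C^1$ manifold. Its dimension is $\dim\kappa-\theta(P)+\theta(R)$ for a pair, and it is larger by $rN(R)$ for a variation. If this dimension is below $\dim\kappa$, the projection of the manifold to $\kappa$ is a null set.

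Outside a countable union of null sets, we therefore have

$$\theta(P)\le\theta(R)\ \text{ for pairs},\qquad \theta(P)\le\theta(R)+rN(R)\ \text{ for variations}.$$

Since $\theta(\emptyset)=0$ and $\binom{N(R)}2+rN(R)\le\binom{N(P)}2$, induction on the number of elements completes the proof. ∎

Next, we construct patterns with a large excess. Let $K\ge2$, and let $(t,i_t)$, $0\le t\le T$, be a path of defects with $|i_{t+1}-i_t|\le1$. Let $J_t$ and $I_t$ be the sets of carriages within distance $K$ and $K-1$ of $i_t$, respectively. Let $d_t\ge1$ be the number of defects in $J_t$ at time $t$. The *tube* $P_T$ contains

- the variables $x_s$, the second variables, and the equations (E3) on $J_t$, for $t\le T$;
- the inputs and the equations (E1), (E2) on $I_t$, for $t<T$.

It is a pattern, because $I_t\subseteq J_{t+1}$ and all neighbors of $I_t$ lie in $J_t$.

**Lemma 2.** The tube satisfies

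$$\theta(P_T)\ge\sum_{t<T}\Big(pd_t-\frac{2n}K(d_t-1)-m(2K-1)\Big)+pd_T-2n(2K+1). \tag{5}$$

*Proof.* Fix $t<T$. The *balance* of a site is its number of $n$-dimensional variables in $P_T$ minus its number of equations (E1), (E2) in $P_T$. A site in $I_t$ has balance $-1$ if it is touched without being a defect, and $0$ otherwise.

Consider the sites to the right of $i_t$. If carriage $i_t+K$ does not exist, their total balance is at most $0$. Otherwise, this carriage has balance $1+e$, where $e=1$ if it is a defect and $e=0$ if not. Let $g$ be the number of non-defects strictly between $i_t$ and $i_t+K$. The first of these is touched, and if $e=1$, so is the last. Hence, the total balance can be positive only in two cases:

- $(g,e)=(0,1)$, with balance $2$ and $K$ defects;
- $(g,e)\in\{(0,0),(1,1)\}$, with balance $1$ and $K-1$ defects.

In all cases, the balance is at most $2/K$ times the number of defects on this side. The same holds on the left. The total balance at time $t$ is thus at most $2(d_t-1)/K$.

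In addition, time $t$ contributes $pd_t$ scalar output equations and at most $m(2K-1)$ scalar inputs. Time $T$ contributes $pd_T$ scalar equations and at most $2n(2K+1)$ scalar variables. ∎

### B. Uniform i-IOSS

We first show that order $\sqrt{nm}$ sensors suffice for (2).

**Theorem 1 (generic uniform i-IOSS).** Let $p>\min\{2n,\,2\sqrt{nm}+m\}$. Then almost every library is uniformly i-IOSS. Moreover, there are $K$ and $L$, depending only on $n$ and $p$, such that for almost every library the inputs and outputs on any window determine the state at its apex.

*Proof.* Suppose that a pair has a defect at the apex. If $p>2n$, take $K=2$ and $L=1$. A single equation (E3) with its two variables then has excess $p-2n>0$, contrary to Lemma 1.

If $p\le2n$, let

$$K=\lfloor 2n/p\rfloor+1\ge2,\qquad T=2n(2K+1),\qquad L=T+1 .$$

The tube around the path of defects before the apex lies in the window, and its number of elements is bounded in terms of $n$ and $p$. We have $2n/K<p$. Since $p(p-m)>4nm$, we also have

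$$m(2K-1)\le 4nm/p+m<p .$$

Each summand in (5) is therefore at least $p-m(2K-1)\ge1$. Hence, $\theta(P_T)>0$, again contrary to Lemma 1. This proves the second statement.

Let $\gamma_0(r)$ be the largest difference at the apex of two trajectories on any window whose inputs and outputs differ by at most $r$ at each site. By compactness and the second statement, $\gamma_0(r)\to0$ as $r\to0$. Thus, $\gamma_0$ is bounded by a function of class $\mathcal K$, which gives (2) for $t\ge L$.

For $t<L$, Lipschitz continuity yields

$$|\Delta x_t|_\infty\le C\Big(|\Delta x_0|_\infty+\max_{k<t}|\Delta v_k|_\infty\Big),$$

with $C$ independent of the train. Hence, (2) holds with $\beta(r,t)=2^{L-t}Cr$ and any $\gamma\in\mathcal K$ such that $\gamma(r)\ge\gamma_0(r)+Cr$. ∎

### C. Exponential i-IOSS

To obtain linear gains, we also exclude variations.

**Theorem 2 (generic uniform exponential i-IOSS).** Let $p>2n$ or $p\ge\max\{5\sqrt{nm},8n^{2/3}\}$. Then almost every library has a $C^1$-neighborhood of libraries that are uniformly exponentially i-IOSS with common constants.

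The proof derives a finite-step estimate, as in [5], [6], whose coupling gain can be made arbitrarily small.

*Proof.* We first choose a window on which, for almost every library, neither a pair nor a variation has a defect at the apex. For $p>2n$, the single equation (E3) suffices as before, because $\binom12=0$.

For $p\le2n$, let $K=\lceil4n/p\rceil$ and $L=2K(2K+1)+1$. Then

$$2\le K\le\frac{6n}p,\qquad \frac{2n}K\le\frac p2,\qquad m(2K-1)\le\frac{10nm}p\le\frac p2 .$$

Suppose that the apex is a defect, and start the tube at the bottom of the window. With $N=N(P_T)=\sum_{t\le T}d_t$, Lemma 2 gives

$$\theta(P_T)\ge\frac p2N-2n(2K+1)\ge\frac p2\big(N-K(2K+1)\big).$$

Choose the first $T$ for which $N\ge2K(2K+1)$. Then $T<L$ and $\theta(P_T)\ge pN/4$. Since $d_T\le2K+1$ and $K+1\le 8n/p$, we also have

$$N\le4K(K+1)\le 192\,n^2/p^2\le p/2 ,$$

where the last step uses $p\ge8n^{2/3}$. Therefore, $\theta(P_T)\ge N^2/2>\binom N2$. This contradicts Lemma 1 for both pairs and variations.

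Fix a library with the property just established, and let $\varepsilon>0$. We claim that there exist $C>0$ and a $C^1$-neighborhood of the library in which any two trajectories on any window satisfy

$$\|\Delta x_{\rm apex}\|\le\varepsilon\|\Delta x_{\rm bottom}\|+C\big(\|\Delta v\|+\|\Delta y\|\big). \tag{6}$$

Here, $x_{\rm bottom}$ stacks the states at the first time of the window, and $v,y$ stack its inputs and outputs.

Suppose not. Then, for one of the finitely many windows, (6) fails with $C=k$ for a sequence of trajectories of libraries that converge in $C^1$ to the given one, where $k\to\infty$. Let $r_k=\|\Delta x_{\rm bottom}\|+\|\Delta v\|$. By Lipschitz continuity, all state differences are $O(r_k)$, and in particular $r_k>0$. The failure of (6) then implies

$$\frac{\|\Delta v\|+\|\Delta y\|}{r_k}\to0,\qquad \liminf_{k\to\infty}\frac{\|\Delta x_{\rm apex}\|}{r_k}\ge\varepsilon .$$

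Pass to a subsequence along which the trajectories, $r_k$, and $\Delta x/r_k$ converge. If $\lim r_k>0$, the limit is a pair with a defect at the apex. If $\lim r_k=0$, the mean value theorem shows that $\xi=\lim\Delta x/r_k$ defines a variation with a defect at the apex. Both are impossible, which proves (6).

Each site belongs to at most $W=2(L+K)+1$ windows with a given apex time. Choose $\varepsilon=1/(2\sqrt W)$ and take the Euclidean norm of (6) over all carriages. For $t\ge L$, we obtain

$$\|\Delta x_t\|\le\tfrac12\|\Delta x_{t-L}\|+C\sqrt W\sum_{k=t-L}^{t-1}\big(\|\Delta v_k\|+\|\Delta y_k\|\big).$$

For $t<L$, Lipschitz continuity and the nearest-neighbor structure give

$$\|\Delta x_t\|\le C'\Big(\|\Delta x_0\|+\sum_{k<t}\|\Delta v_k\|\Big),$$

with $C'$ independent of the train. Iteration yields (3) with $\eta=2^{-1/L}$ and $c=2\max\{C\sqrt W,C'\}$. ∎

**Remark 1.** In Theorem 2, additive disturbances on all $n$ states need not be counted in $m$ if their amplitude is below a bound that depends only on the library. To see this, allow additive disturbances of amplitude at most $1/k$ in the proof of (6), and include their difference in $\Delta v$.

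### D. Necessity of the square root

We now construct a difference that travels along the train without appearing in the outputs. Its length follows a periodic schedule, which is given by the next lemma.

It is helpful to read the lemma in terms of a row of buckets $k=1,2,\dots$ with contents $b_k$. In each step, the first $\ell$ buckets receive $p$ units of water each. Water can be passed to the right as far as bucket $\ell+1$, and every bucket can drain $m$ units. The task is to avoid an overflow.

**Lemma 3.** Let $m\le n$ and $p\le\sqrt{nm}/14$. There exist integers $Q,T\ge2$ and sequences, $T$-periodic in $t$, of

- integers $\ell_t\in[1,Q-1]$ with $\ell_0=1$ and $\ell_{t+1}\le\ell_t+1$,
- real numbers $b_{k,t}\in[0,n-p]$, $g_{k,t}\in[0,n]$, and $\lambda_{k,t}\in[0,m]$, for $k\ge1$,

such that

$$b_{k,t+1}=b_{k,t}+p[k\le\ell_t]+g_{k,t}-g_{k+1,t}-\lambda_{k,t}. \tag{7}$$

Moreover, $g_{k,t}=0$ unless $2\le k\le\ell_t+1$, and $b_{k,t}=\lambda_{k,t}=0$ for $k\ge Q$.

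*Proof.* Let $\bar r\ge0$ be the largest integer with $14p\,2^{\bar r}\le n$. Set $Q=2^{\bar r+1}$ and $\omega_r=p(2^{\bar r}+6\cdot2^r)$. Then

$$2\omega_{\bar r}\le n,\qquad 2^{\bar r}>\frac n{28p}\ge\frac{7p}m. \tag{8}$$

*Level* $r$ consists of the buckets $2^r\le k<2^{r+1}$. We define programs $Z_0,\dots,Z_{\bar r}$, for the moment without draining.

The program $Z_0$ consists of $2^{\bar r}$ steps with $\ell=1$ and no transfers. The program $Z_r$ runs $Z_{r-1}$ twice and then performs a sweep in which $\ell$ takes the values $1,2,\dots,2^{r+1}-2$. While $\ell+1<2^r$, nothing is transferred. In the remaining $2^r$ steps, the index $\ell+1$ runs through level $r$. In each of them, bucket $\ell+1$ receives

- all water that arrives in this step, and
- the fraction $2^{-r}$ of what each bucket below level $r$ held when these $2^r$ steps began.

We claim that if the levels below $r$ are empty at the start of $Z_r$, then they are empty at its end, and each bucket of level $r$ gains at most $\omega_r$. Higher levels are not affected.

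This is clear for $r=0$. For $r\ge1$, the two runs of $Z_{r-1}$ leave at most $2\omega_{r-1}$ in each of the $2^{r-1}$ buckets of level $r-1$. The first part of the sweep adds at most $2^rp$ to each bucket and at most $2^{2r-1}p$ in total. Each later step thus moves at most

$$2^{r+1}p+\omega_{r-1}+2^{r-1}p\le\omega_r,$$

which proves the claim. It also shows that all transfers $g_{k,t}$ are at most $n$, and that the contents below level $r$ never exceed

$$2\omega_{r-1}+2^rp\le2\omega_r-p\le n-p .$$

Now repeat $Z_{\bar r}$, whose length is $T\ge4^{\bar r}$. By (8), each bucket of level $\bar r$ gains at most $\omega_{\bar r}=7p\,2^{\bar r}\le mT$ per period. Drain this gain at a constant rate, which is at most $m$. For a suitable initial value, the content is periodic and stays in $[0,\omega_{\bar r}]\subseteq[0,n-p]$. If $T=1$, use the period $2$ instead. ∎

**Theorem 3 (robust loss of detectability).** Let $m\le n$ and $p\le\sqrt{nm}/14$. There exist a smooth library and $\delta>0$ such that every library within $C^0$-distance $\delta$ of it has the following property.

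For every $H\ge1$, some train with identical middle carriages has two trajectories with the same inputs and the same outputs up to time $H$. Their initial states differ at only two carriages, and $|\Delta x_H|_\infty\ge\delta$.

In particular, none of these libraries satisfies Definition 1 or Definition 2.

The proof assigns a separate unknown to each scalar equation, as in structural systems theory [17], and then applies a fixed point argument.

*Proof.* Consider first a chain of identical middle carriages indexed by $i\in\mathbb Z$. Give the site $(t,i)$ the label $\rho=2Q+2+t-i$ and the *cell* $k=\lfloor\rho/2\rfloor$. We seek a pair whose defects are exactly the sites with $1\le k\le\ell_t$.

The equation producing the state with label $\rho$ at time $t+1$ has its state arguments at the labels $\rho$, $\rho-1$, and $\rho-2$. It involves a defect as an argument precisely if $1\le k\le\ell_t+1$. The two neighbor arguments lie in the cells $k$ and $k-1$, and their labels have the same parity as $\rho$.

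*Step 1: Matching.* Fix one parity, as the other is treated identically. We group the scalar unknowns and equations as follows.

- $X_{k,t}$ contains the states in cell $k$ at time $t$. Its size is $n+n[1\le k\le\ell_t]$.
- $E_{k,t}$ contains the dynamic equations producing $X_{k,t+1}$. Its size is $n+n[1\le k\le\ell_t+1]$.
- $V_{k,t}$ contains the $m$ inputs of these equations.
- $Y_{k,t}$ contains the $p$ output equations, for $1\le k\le\ell_t$.

Let $Y_{k,t}$ send the weight $p$ to $X_{k,t}$. For $1\le k\le Q$, let $E_{k,t}$ send the nonnegative weights

$$\begin{array}{ll}
n[k\le\ell_t+1]-g_{k,t} & \text{to } X_{k-1,t},\\
n+g_{k+1,t}-b_{k,t}-p[k\le\ell_t] & \text{to } X_{k,t},\\
\lambda_{k,t} & \text{to } V_{k,t},\\
b_{k,t+1} & \text{to } X_{k,t+1}.
\end{array}$$

By (7), these weights add up to the size of $E_{k,t}$. The group $X_{k,t}$ receives $n+n[k\le\ell_t]$ for $1\le k\le Q$, the group $X_{0,t}$ receives $n$, and $V_{k,t}$ receives at most $m$. Thus, no group receives more than its size.

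Divide each weight equally among the equations of the sending group. For each equation, divide it further among those unknowns of the receiving group that occur in the equation. Since $\ell_{t+1}\le\ell_t+1$, a group $X$ of size $2n$ occurs only in groups $E$ of size $2n$. By symmetry between the coordinates and between the two trajectories, all unknowns in a group receive the same amount. Hence, each scalar equation sends $1$, and each scalar unknown receives at most $1$.

Taking time modulo $T$, we obtain a finite bipartite graph that satisfies Hall's condition. Choose a matching that covers all its equations, and extend it periodically. For the remaining cells, match $E_{k,t}$ coordinatewise to $X_{k-1,t}$ if $k\le0$, and to $X_{k,t}$ if $k>Q$. Every scalar equation now has its own unknown.

*Step 2: The library.* Classify the state variables by their cell, their time modulo $T$, and, at defects, their trajectory. All cells $k\le0$ are identified, and so are all cells $k>Q$. There are finitely many classes. Assign to them disjoint closed cubes of half-width $\varepsilon\le1/8$ with centers in $[-1/4,1/4]^n$. Assign the cube $[-\varepsilon,\varepsilon]^m$ to the inputs. The *deviation* of an unknown is its difference from the corresponding center coordinate.

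The cubes containing the two neighbor arguments of a dynamic equation determine its cell up to the above identifications, its time modulo $T$, and, in a group of size $2n$, its trajectory. They therefore determine the cube of the result and the matched unknowns. We may thus define $f$ on each of the resulting disjoint products of cubes separately, independently of the carriage's own state.

Let the $j$-th component of $f$ be the $j$-th center coordinate of the result cube. If the $j$-th equation is matched to an argument or an input, add twice the deviation of that unknown. For the $j$-th output equation, let $h_j$ be the deviation of the matched unknown on the cube containing this unknown, and let it be zero on the cube of the other trajectory.

Extend both maps smoothly by cutoff functions, such that $f$ takes values in $[-3/4,3/4]^n$. Set the maps of all other types to zero. Let $\delta\le\varepsilon/2$ be positive and smaller than the distance between any two state cubes.

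*Step 3: The trajectories.* Consider a library within distance $\delta$. Each scalar equation can be rewritten so that the deviation $e$ of its matched unknown equals a continuous function of the unknowns:

- if $e$ belongs to an argument or an input, then $e=(e'+\text{error})/2$, where $e'$ is the deviation of the result and $|\text{error}|\le\delta$;
- if $e$ belongs to the result, then $e=\text{error}$ with $|\text{error}|\le\delta$;
- for an output equation, $e=\text{error}$ with $|\text{error}|\le2\delta$.

All right-hand sides lie in $[-\varepsilon,\varepsilon]$. After setting the unmatched deviations to zero, Brouwer's theorem provides a solution of any finite set of these equations within the cubes.

Let $M=2Q+2H$, and consider the trapezoid $0\le t\le H$, $t+1\le i\le M-t$. It contains all sites with $0\le t\le H$ and $2\le\rho\le2Q+1$. Solve the output equations in the trapezoid and the dynamic equations whose result lies in it at a positive time. These equations involve only middle carriages.

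Run the train of length $M$ from the two resulting initial states, with the resulting inputs and with zero inputs elsewhere. Both trajectories stay in $\mathbb X$, and on the trapezoid they coincide with the solution. Up to time $H$, they agree with each other outside the trapezoid, because no site there has a defect as an argument. Their outputs are thus equal up to time $H$.

Since $\ell_0=1$, only two carriages differ initially. At time $H$, the states in cell $1$ lie in different cubes, so $|\Delta x_H|_\infty\ge\delta$. The initial difference is bounded independently of $H$ in both norms, which contradicts (2) and (3) for large $H$. ∎

Combining the three theorems gives the announced law.

**Corollary 1.** Let $p^*$ be the smallest $p$ for which almost every library is uniformly i-IOSS. Define $p^*_{\exp}$ in the same way for uniform exponential i-IOSS. Then

$$\begin{aligned}
\tfrac1{14}\sqrt{nm}&<p^*\le3\sqrt{nm}+1 &&\text{for } 1\le m\le n,\\
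\tfrac1{14}\sqrt{nm}&<p^*_{\exp}\le8\sqrt{nm}+1 &&\text{for } n^{1/3}\le m\le n.
\end{aligned}$$

**Remark 2.** For $m=1$ and $n\ge196p^2$, even $p$ outputs per input do not suffice. The rule "more outputs than inputs" from [11], [12] therefore misses the requirement for size-independent detectability by an unbounded factor.

## IV. EXAMPLE

We compare the results with the local assumptions of [1]. Let $p\le2n$, $a=\frac14(1,\dots,1)^T$, and $\varepsilon=1/8$. For neighbor states in $[-\varepsilon,\varepsilon]^n$, consider a middle carriage with

$$f=\begin{cases}\phantom{-}a+2x^{(i-1)}, & x^{(i)}\in a+[-\varepsilon,\varepsilon]^n,\\ -a+2x^{(i+1)}, & x^{(i)}\in-a+[-\varepsilon,\varepsilon]^n.\end{cases}$$

Let $h$ consist of the first $p$ coordinates of $(x^{(i)}-a,0)\in\mathbb R^{2n}$ on the first cube and of $(0,x^{(i)}+a)\in\mathbb R^{2n}$ on the second. Extend both maps smoothly.

For $x$ and $\tilde x$ in the two cubes, consider the equations

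$$x=f(x,z,0),\qquad \tilde x=f(\tilde x,z,0),\qquad h(x)=h(\tilde x).$$

Match them to $x^{(i-1)}$, to $x^{(i+1)}$, and to the first $p$ coordinates of $(x,\tilde x)$, respectively. As in Step 3 above, they have a solution for every sufficiently small $C^0$ perturbation of the carriage. Every such carriage has two distinct equilibria with the same neighbor states, input, and output. It therefore violates Assumptions 1 and 2 of [1], regardless of the gains.

Nevertheless, if $p\ge\max\{5\sqrt{nm},8n^{2/3}\}$, Theorem 2 shows that almost every library in this open set is uniformly exponentially i-IOSS. Table I lists the resulting numbers for one choice of dimensions.

**Table I.** Conclusions for $n=1000$ states and $m=10$ inputs per carriage.

| Outputs per carriage | Conclusion |
|---|---|
| $p\le7$ | Uniform i-IOSS fails on an open set of libraries |
| $p\ge211$ | Almost every library is uniformly i-IOSS |
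| $p\ge800$ | Almost every library is uniformly exponentially i-IOSS |
| $p\le2000$ | The local assumptions of [1] fail on an open set of libraries |

## V. CONCLUSION

For smooth trains on compact sets with $n$ states and $1\le m\le n$ inputs per carriage, order $\sqrt{nm}$ local outputs are necessary and sufficient for size-independent i-IOSS to be generic. Neither a small-gain condition nor detectability of the individual carriages is required. The same order holds for exponential i-IOSS if $m\ge n^{1/3}$. For smaller $m$, we have only shown that its order lies between $\sqrt{nm}$ and $n^{2/3}$, and closing this gap remains open.

These results concern typical libraries and do not provide numerical gains. Certifying a particular model still requires a verification method such as that of [1].
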